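# How often can the frequent patterns of an evolving data stream change?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A pattern that is frequent in part of a stream may stop being frequent when the observation is extended, and conversely. We bound how often this can happen, assuming neither independence, nor mixing, nor slow drift. Consider a stationary stream, for instance any fixed stream entered at a uniformly random time, with transactions of length at most $d$. Fix a support $\theta$ and a slack $\varepsilon\le\theta/\ln(2/\theta)$. As the observation grows without limit, the family of frequent itemsets needs only $O(d\theta\ln(2/\theta)/\varepsilon^2)$ revisions in expectation. For sequential patterns the logarithm becomes $\ln(2d/\theta)$. Both bounds are optimal when $\theta\le1/8$, $\varepsilon/\theta$ is small, and $d$ is at least a large multiple of $\ln(1/\varepsilon)$. In this range, the same quantities divided by a small risk $\delta$ give, up to constants, the logarithm of the stream length needed to forecast the frequent patterns of a future window chosen by the miner. The main tool is a relative-error martingale inequality for pattern languages of finite Littlestone dimension.

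*Keywords:* Data streams; Distribution drift; Precision; Recall; Jump inequalities; Littlestone dimension

## 1. Introduction

A stream miner reports patterns after seeing only part of its data. Laur, Nock, Symphor and Poncelet [1] studied the two ways in which a longer observation can contradict such a report: a reported pattern becomes infrequent, or an omitted one becomes frequent. For independent transactions, they showed that shifting the support threshold by a Chernoff margin removes either error with high probability. Under drift they proposed a moving window. Their guarantee then concerns the average distribution of the window already seen, and no longer says what a longer observation will show.

Without assumptions on the dependence between transactions, no sample size can make a report final. Even for one pattern in a stationary ergodic stream, supports can converge arbitrarily slowly [2]. We show that the *number of times* the report must change can still be bounded. The bound covers all patterns at once and does not depend on the number of items or on the length of the stream. It is linear in the transaction length for itemsets and nearly linear for sequential patterns. Classical ergodic inequalities, applied pattern by pattern, give a bound exponential in that length.

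The same analysis shows that, on every stream of transactions of bounded length, a moving window forecasts the next window at most times, for all but a bounded number of dyadic window sizes. In the parameter range of Theorem 4, no forecaster can improve on the resulting stream length by more than a constant factor in the exponent.

Section 2 formulates the two problems. Section 3 contains the results, Section 4 compares them with earlier work, and Section 5 concludes. The lower bounds are proved in the Appendix.

## 2. Problem statement

A *language* consists of a countable set $X$ of transactions, a countable set of patterns, and a relation $T\preceq x$, read "$T$ occurs in $x$". We use two main examples, over a countably infinite set of items.

- For *itemsets*, transactions and patterns are nonempty finite sets, and $\preceq$ is inclusion.
- For *sequential patterns*, they are nonempty finite strings, and $\preceq$ is the subsequence relation.

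In both cases $|x|$ is the length of $x$.

A *window* of a stream $(x_t)$ is a finite interval $J$ of times. Its *support vector* is $\rho_J(T)=|\{t\in J:T\preceq x_t\}|/|J|$. Throughout, $0<\varepsilon\le\theta\le1$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

**Definition 1.** A family of patterns is **$(\theta,\varepsilon)$-correct** for $J$ if it contains every $T$ with $\rho_J(T)\ge\theta+\varepsilon$ and no $T$ with $\rho_J(T)<\theta-\varepsilon$.

This covers both goals of [1]. With respect to the $\theta$-frequent patterns of $J$, a $(\theta+\varepsilon,\varepsilon)$-correct family has precision 1 and a $(\theta-\varepsilon,\varepsilon)$-correct family has recall 1. In each case, the other kind of error affects only patterns whose support is within $2\varepsilon$ of $\theta$.

**(Pb1) Revision.** The window $(0,w]$ grows, $w=1,2,\dots$. A *lazy miner* keeps its family as long as it is $(\theta,\varepsilon)$-correct. At the start, and whenever correctness fails, it adopts some $(\theta,\varepsilon/2)$-correct family, such as the current $\theta$-frequent patterns. How many revisions does it make?

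If the stream can be tailored to the starting time, there is no bound: let one item be alternately present and absent during ever longer periods. We therefore assume in (Pb1) that $(x_t)_{t\in\mathbb Z}$ is stationary, without requiring ergodicity. This places no limit on drift, because *any* finite stream, repeated periodically and entered at a uniformly random position, is stationary.

**(Pb2) Forecast.** An arbitrary stream $x_1,\dots,x_N$ is fixed in advance and read in order. At a time $t$ of its choice, a randomized forecaster names a length $1\le w\le N-t$ and a family of patterns. With probability at least $1-\delta$, the family must be $(\theta,\varepsilon)$-correct for the unseen window $(t,t+w]$. How large must $N$ be?

The freedom to choose $t$ and $w$ comes from the selective prediction model [3,4].

## 3. Our approach

We compare support vectors with the metric

$$H(p,p')=\sup_T\left|\sqrt{p(T)+\theta}-\sqrt{p'(T)+\theta}\right|.$$

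We have $H\le1$, and $H^2$ is convex in each argument. Suppose a family is $(\theta,\varepsilon/2)$-correct for $J$ but not $(\theta,\varepsilon)$-correct for $J'$. Then some support crosses a subinterval of $[0,2\theta]$ of length $\varepsilon/2$, so

$$H(\rho_J,\rho_{J'})\ge\frac{\varepsilon}{8\sqrt\theta}.\tag{1}$$

### 3.1. The cost of a transaction

A *mistake tree* for $X'\subseteq X$ is a complete binary tree whose internal nodes carry patterns, with outgoing edges labelled "occurs" and "does not occur". Every branch must agree with some transaction of $X'$. The *dimension* of $X'$ is the supremum of the depths of its mistake trees. This is the Littlestone dimension with transactions in the role of concepts, often called the dual Littlestone dimension of the patterns.

We use Littlestone's Standard Optimal Algorithm (SOA) [5]. It keeps a set of candidate transactions. Asked whether $T$ occurs in an unknown $x\in X'$, it gives the answer whose candidates have the larger dimension. When told that it was wrong, it keeps only the other candidates, and the dimension drops. The number of corrections is therefore at most the dimension of $X'$.

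**Definition 2.** Partition $X$ into sets $X_\alpha$ of dimension at most $L_\alpha$, where $1\le L_\alpha<\infty$. Choose weights $\pi_\alpha>0$ with $\sum_\alpha\pi_\alpha\le1$. The **cost** of $x\in X_\alpha$ is

$$\kappa(x)=L_\alpha\ln(2/\theta)+\ln(1/\pi_\alpha).$$

**Lemma 1.** *One can take $\kappa(x)\le C|x|\ln(2/\theta)$ for itemsets, and $\kappa(x)\le C|x|\ln(2|x|/\theta)$ for sequential patterns.*

**Proof.** Partition itemsets by their length $\ell$, with weight $2^{-\ell}$. Consider the learner that answers "occurs" exactly when all items of $T$ are already known to be in $x$. Each of its mistakes reveals a new item. A mistake tree forces a mistake at every level, so the dimension is at most $\ell$.

For strings, fix a total order on the items. The *type* of $x$ is obtained by replacing each item by its rank among the distinct items of $x$. There are at most $\ell^\ell$ types of length $\ell$, and we give each the weight $(2\ell)^{-\ell}$. It remains to show that one type has dimension less than $7\ell$.

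Take a mistake tree of depth $h\ge\ell$ for this type, a branch, and a string $x$ that agrees with the branch. An item is *discovered* when it first appears in a pattern answered "occurs". Insert the distinct items of $x$ into a binary search tree in order of discovery, with undiscovered items last and ties broken by the item order. There are at most $4^\ell$ possible shapes.

The shape and the items discovered so far determine the ranks of these items. Through the type, they determine their positions in $x$, and hence the answer for any pattern made of discovered items. Every other pattern is answered "does not occur", except at the steps where a discovery happens, and there are at most $\ell$ such steps. So the shape and these steps determine the branch, and

$$2^h\le4^\ell\sum_{i\le\ell}\binom hi\le(4eh/\ell)^\ell.$$

This fails for $h=7\ell$. □

### 3.2. A budget for drift

Suppose information about a random transaction is revealed in stages. A different pattern may move most at each stage. The next theorem bounds the total squared movement nonetheless.

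**Theorem 1.** *Let $x$ be a random transaction on a finite probability space with a filtration $\mathcal F_0\subseteq\dots\subseteq\mathcal F_n$. Let $p_k(T)=\Pr(T\preceq x\mid\mathcal F_k)$. Then*

$$\sum_{k=1}^n\mathbb E\,H(p_{k-1},p_k)^2\le C\,\mathbb E\,\kappa(x).$$

The proof encodes runs of the SOA by their corrections, as in [6], and chains over random approximations, as in [7]. The sensitivity to $\theta$ comes from sampling the rounds at unequal rates.

**Proof.** *Step 1: symmetrization.* Let $Z_k$ be the atom of $\mathcal F_k$ that contains the outcome. Given the outcome, draw independently for each $k$ a fair sign $\sigma_k$ and an atom $Z_k'$ from the law of $Z_k$ given $Z_{k-1}$. Name the two atoms so that $Z_k^{\sigma_k}=Z_k$ and $Z_k^{-\sigma_k}=Z'_k$.

Reveal $Z_0$. Then, in round $k$, reveal first the pair $(Z_k^+,Z_k^-)$ and then $\sigma_k$. Call a quantity of round $k$ *predictable* if it is known just before $\sigma_k$ is revealed. At that moment $\sigma_k$ is still fair, because $Z_k$ and $Z_k'$ are exchangeable given the earlier rounds. Once $\sigma_k$ is revealed, the conditional law of $x$ is its law given $Z_k$.

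Let $p_k^\pm$ be the support vectors given $Z_k^\pm$, and let $T_k$ attain the supremum in $H(p_k^+,p_k^-)$. Define the predictable numbers

$$r_k=\frac{p_k^+(T_k)+p_k^-(T_k)}2,\qquad b_k=\frac{p_k^+(T_k)-p_k^-(T_k)}2,\qquad a_k=\frac{b_k}{r_k+\theta}.$$

By convexity,

$$\mathbb E H(p_{k-1},p_k)^2\le\mathbb E H(p_k^+,p_k^-)^2\le2\,\mathbb E\,\frac{b_k^2}{r_k+\theta}.$$

So it suffices to bound $S=\sum_k\mathbb E\,b_k^2/(r_k+\theta)$, and we may assume $S>0$. With $Y_k=\mathbf 1[T_k\preceq x]$, conditioning just before each $\sigma_k$ gives

$$\mathbb E\sum_k\sigma_ka_kY_k=S,\qquad\mathbb E\sum_ka_k^2Y_k\le S,\qquad\mathbb E\sum_ka_k^2\le S/\theta.\tag{2}$$

*Step 2: approximations of $Y$.* Let $\alpha$ index the part containing $x$, and put $\bar L=\mathbb EL_\alpha$. For each $j\ge0$, call round $k$ *$j$-checked* if $U_{j,k}<4^j\bar La_k^2/S$. The $U_{j,k}$ are uniform on $[0,1)$, independent of each other and of everything else, and are revealed before round 1.

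Learner $j$ runs the SOA for $X_\alpha$ on $T_1,T_2,\dots$. It is corrected only when it errs in a $j$-checked round. Let $Y_k^j$ equal $Y_k$ in $j$-checked rounds, and the learner's answer in the other rounds.

The answer in round $k$ does not depend on $U_{j,k}$, and the expected number of corrections is at most $\bar L$. Hence

$$\mathbb E\sum_k\min(1,4^j\bar La_k^2/S)\,\mathbf 1[\text{learner $j$ errs in round $k$}]\le\bar L.$$

Rounds in which the minimum equals 1 are always checked. It follows that $\mathbb E\sum_ka_k^2|Y_k^j-Y_k|\le4^{-j}S$.

Put $Y_k^{-1}=0$ and $\Delta_k^j=a_k(Y_k^j-Y_k^{j-1})$. The triangle inequality, with (2) for $j=0$, gives

$$\mathbb E\sum_k(\Delta_k^j)^2\le5\cdot4^{-j}S.\tag{3}$$

The $a_k$ take finitely many values, so for large $j$ every round with $a_k\ne0$ is checked. Therefore

$$S=\sum_{j\ge0}\mathbb E\sum_k\sigma_k\Delta_k^j.\tag{4}$$

*Step 3: codes.* Number the $j$-checked rounds $1,\dots,n_j$. Let $i_1<\dots<i_s$ be the numbers of those with a correction, so $s\le L_\alpha$. The *code* of learner $j$ is $(\alpha;i_1,\dots,i_s)$.

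Every fixed code defines a predictable binary process: run the SOA for $X_\alpha$, and reverse its answer and correct it at the listed checked rounds. (If no candidate remains, answer 0.) For the actual code, this process is $Y^j$.

With $i_0=0$ and $g_u=i_u-i_{u-1}$, give the code the weight

$$\pi_\alpha\,2^{-s-1}\prod_{u=1}^s\frac1{g_u(g_u+1)}.$$

These weights sum to at most 1. Let $\omega_j$ be the weight of the actual code, and let $M=4^j/\theta$. Since $\ln(1+g)\le\ln(1+M)+g/M$,

$$\ln(1/\omega_j)\le\ln(1/\pi_\alpha)+(L_\alpha+1)\ln2+2L_\alpha\ln(1+M)+2n_j/M.$$

By (2), $\mathbb En_j\le M\bar L$. Thus

$$\mathbb E\ln(1/\omega_j)\le C(j+1)\,\mathbb E\kappa(x).\tag{5}$$

*Step 4: chaining.* Fix $\lambda>0$. For a predictable process $\Delta$, the variable $\exp(\lambda\sum_k\sigma_k\Delta_k-\frac{\lambda^2}2\sum_k\Delta_k^2)$ has expectation at most 1. Sum these variables over all pairs of codes for learners $j$ and $j-1$, with the product weights. Keep only the term of the actual pair, and apply Jensen's inequality. With $\omega_{-1}=1$, we obtain

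$$\lambda\,\mathbb E\sum_k\sigma_k\Delta_k^j\le\frac{\lambda^2}2\,\mathbb E\sum_k(\Delta_k^j)^2+\mathbb E\ln\frac1{\omega_j\omega_{j-1}}.$$

Insert (3) and (5) and optimize $\lambda$. The $j$th term of (4) is then at most $C2^{-j}\sqrt{(j+1)S\,\mathbb E\kappa(x)}$. Summing over $j$ gives $S\le C\sqrt{S\,\mathbb E\kappa(x)}$, as required. □

We now apply this to a stationary stream, and write $V=\mathbb E\kappa(x_1)$. Take a block of $2^{h+1}$ consecutive times, choose a uniformly random position in it, and let $x$ be the transaction there. Reveal the dyadic intervals containing this position, from longest to shortest. We call this the *tree experiment*. Given the stream, the vectors $p_k$ are the support vectors of these intervals. We apply Theorem 1 conditionally on the stream, and the resulting bound has expectation $CV$.

Let $R_j=(-2^j,2^j]$. A dyadic subinterval $v$ of $R_j$ has *depth* $i$ if $|v|=2^{-i}|R_j|$. Define

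$$e_{j,i}=\max_{\mathcal V}\sum_{v\in\mathcal V}\frac{|v|}{|R_j|}H(\rho_v,\rho_{R_j})^2,$$

where $\mathcal V$ ranges over the partitions of $R_j$ into dyadic subintervals of depth at most $i$.

**Lemma 2.** *For every stationary stream and every $i\ge1$, $\sum_{j\ge0}\mathbb Ee_{j,i}\le CiV$.*

**Proof.** Fix $h$, and consider the indices $j\le h$ in one residue class modulo $i$, in decreasing order. For each of them, reveal in the tree experiment the interval of length $2^{j+1}$ containing the position, and then the cell of that interval's maximizing partition. These partitions are nested, so they form a filtration. By stationarity, the step from interval to cell has expected squared length $\mathbb Ee_{j,i}$. Apply Theorem 1, add the $i$ residue classes, and let $h\to\infty$. □

### 3.3. Growing windows

Write $A_w=\rho_{(0,w]}$. Let $N_\eta$ be the supremum of the integers $k$ for which there are $u_1<v_1\le u_2<v_2\le\dots\le u_k<v_k$ with $H(A_{u_s},A_{v_s})\ge\eta$ for all $s$. We call these pairs *jumps*. They may depend on the whole stream.

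**Theorem 2.** *For every stationary stream and every $\eta>0$,*

$$\mathbb EN_\eta\le CV\left(\frac1{\eta^2}+\frac{\ln(2/\theta)}{\eta\sqrt\theta}\right).$$

*Consequently, the expected number of revisions of a lazy miner over the entire infinite stream is at most*

$$CV\left(\frac\theta{\varepsilon^2}+\frac{\ln(2/\theta)}\varepsilon\right).\tag{6}$$

As in the scalar theory [8], we treat jumps between comparable window lengths separately, and compare the other jumps with those of a martingale.

**Proof.** The second claim follows from the first and (1). By monotone convergence, it suffices to treat lengths $w<2^h$ with a bound independent of $h$. For $1\le j\le h$, *octave* $j$ consists of the lengths $2^{j-1}\le w<2^j$.

*Step 1: subintervals of $R_j$.* Fix $j$, and let $Q=(0,2^{j-1}]$, which has depth 2 in $R_j$. Put $H_v=H(\rho_v,\rho_Q)$. For disjoint dyadic intervals $v$ of depth at most $i$, the triangle inequality gives

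$$\sum_v\frac{|v|}{|R_j|}H_v^2\le2e_{j,i}+8e_{j,2}\le10\,e_{j,i+2}.\tag{7}$$

We use the norm $\|f\|=\sup_T|f(T)|/\sqrt{\rho_Q(T)+\theta}$. Factoring differences of squares yields

$$H(p,\rho_Q)\le\|p-\rho_Q\|\le2H(p,\rho_Q)+H(p,\rho_Q)^2/\sqrt\theta.\tag{8}$$

Let $D=\lceil2\log_2(2/\theta)\rceil$. For $i>D$ we have $\theta^{-1/2}\le2^{i/4}$. Since $H\le1$, an interval $v$ of depth $i$ satisfies

$$\|\rho_v-\rho_Q\|\le3\cdot2^{i/4}H_v+\mathbf 1[i\le D]\,H_v^2/\sqrt\theta.\tag{9}$$

The function $G(J)=(|J|/|R_j|)(\rho_J-\rho_Q)$ is additive on subintervals of $R_j$. Each subinterval is a disjoint union of dyadic ones, with at most two of each depth. Let $J_1,J_2,\dots$ be disjoint subintervals. The two terms of (9) give $\|G(J_s)\|\le y_s+z_s$ with $y_s,z_s\ge0$, where

$$\Big(\sum_sy_s^2\Big)^{1/2}\le a_j:=14\sum_{i\ge0}2^{-i/4}\sqrt{e_{j,i+2}},\qquad\sum_sz_s\le b_j:=\frac{10\,e_{j,D+2}}{\sqrt\theta}.\tag{10}$$

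The second bound is (7). For the first, depth $i$ contributes a vector of Euclidean norm at most $3\cdot2^{-3i/4}(2\sum_vH_v^2)^{1/2}$, with the sum over all $v$ of depth $i$. We then apply (7) and Minkowski's inequality.

By Cauchy–Schwarz, $a_j^2\le C\sum_i2^{-i/4}e_{j,i+2}$. So Lemma 2 gives

$$\sum_j\mathbb Ea_j^2\le CV,\qquad\sum_j\mathbb Eb_j\le CV\ln(2/\theta)/\sqrt\theta.\tag{11}$$

Applying (10) to a single interval also gives

$$\|\rho_J-\rho_Q\|\le4(a_j+b_j)\quad\text{whenever }J\subseteq R_j\text{ and }|J|\ge|R_j|/4.\tag{12}$$

*Step 2: jumps inside an octave.* Let $u<v$ lie in octave $j$. Both $A_u$ and $A_v$ are at least $\rho_Q/2$ coordinatewise, so $H(A_u,A_v)\le\|A_v-A_u\|$. Moreover,

$$A_v-A_u=\frac{|R_j|}v\,G((u,v])-\frac{v-u}v\,(A_u-\rho_Q).$$

Here $|R_j|/v\le4$, and the fractions $(v-u)/v$ sum to at most 1 over the jumps inside the octave. By (10) and (12), the sizes of these jumps are bounded by the sum of two sequences, one of $\ell_2$ norm at most $8a_j$ and one of $\ell_1$ norm at most $8b_j$. Their number is therefore at most $C(a_j^2/\eta^2+b_j/\eta)$.

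*Step 3: jumps between octaves.* Call octave $j$ *calm* if $a_j+b_j\le\eta/32$. An octave contains endpoints of at most two jumps between octaves. Hence at most $C\sum_j(a_j^2/\eta^2+b_j/\eta)$ such jumps have an endpoint in an octave that is not calm.

For the remaining jumps, shift a dyadic grid by a uniform offset modulo $2^{h+1}$, independently of the stream. Let $M_j$ be the support vector of the grid interval of length $2^j$ that contains time 1. This interval lies in $R_j$. If octave $j$ is calm, (8) and (12) give $H(A_w,M_j)\le\eta/4$ for all $w$ in the octave. Jumps between calm octaves thus give non-overlapping jumps of size at least $\eta/2$ in the sequence $M_h,\dots,M_1$.

By stationarity, this sequence has the law of the corresponding support vectors in the tree experiment. Starting at $M_h$, stop each time its distance from the value at the previous stop reaches $\eta/4$. Every jump of size $\eta/2$ accounts for a separate stop. Theorem 1, applied to the filtration at these stopping times truncated at the last index, bounds the expected number of stops by $CV/\eta^2$.

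Adding the three counts and using (11) completes the proof. □

For transactions of length at most $d$, define

$$B=\begin{cases}d\,\theta\ln(2/\theta)/\varepsilon^2&\text{for itemsets,}\\ d\,\theta\ln(2d/\theta)/\varepsilon^2&\text{for sequential patterns.}\end{cases}\tag{13}$$

By Lemma 1, the bound (6) is $O(B)$ whenever $\varepsilon\le\theta/\ln(2/\theta)$. For itemsets, $d$ may even be the *mean* transaction length.

Suppose in addition that the stream is ergodic. The miner almost surely holds a last family, and every observed support converges to the true support. The last family therefore contains all patterns of true support above $\theta+\varepsilon$, and none of true support below $\theta-\varepsilon$.

### 3.4. Moving windows

Fix a stream $x_1,\dots,x_N$. Call a time $t\in[w,N-w]$ *bad for $w$* if some family is $(\theta,\varepsilon/2)$-correct for $(t-w,t]$ but not $(\theta,\varepsilon)$-correct for $(t,t+w]$. The slack $\varepsilon/2$ allows the past window to be mined from a sample. Let $\beta_w$ be the number of bad times divided by $N$.

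**Theorem 3.** *For every stream $x_1,\dots,x_N$, with $V=\frac1N\sum_t\kappa(x_t)$,*

$$\sum_{j\ge0}\beta_{2^j}\le CV\theta/\varepsilon^2.$$

**Proof.** Repeat the stream periodically and shift it uniformly. The squared $H$-distance between the two halves of $R_j$ is at most $4e_{j,1}$. By (1) and Markov's inequality, $\beta_{2^j}\le256\,\theta\,\mathbb Ee_{j,1}/\varepsilon^2$. Now apply Lemma 2. □

For transactions of length at most $d$, all but $O(B/\delta)$ dyadic window sizes therefore have at most $\delta N$ bad times, however long the stream is.

This yields a forecaster for (Pb2). Let $N=2^h$, choose $j$ uniformly in $\{0,\dots,h-2\}$, and put $w=2^j$. Choose $t$ uniformly in $[w,N-w]$, and report the $\theta$-frequent patterns of $(t-w,t]$. The failure probability is at most $CB/(h-1)$.

### 3.5. Optimality

**Theorem 4.** *There are absolute constants $c,C>0$ such that the following holds. Let $\theta\le1/8$, $\varepsilon\le c\theta$, $0<\delta\le c$ and $d\ge C\ln(1/\varepsilon)$. Consider itemsets or sequential patterns, with transactions of length at most $d$, and let $B$ be as in (13).*

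*(i) There is a stationary stream on which every sequence of families that are $(\theta,\varepsilon)$-correct for $(0,1],(0,2],\dots$ changes at least $cB$ times in expectation. This holds even if the families are chosen with knowledge of the whole stream.*

*(ii) The least $N$ for which (Pb2) is solvable satisfies $cB/\delta\le\ln N\le CB/\delta$.*

The upper bound in (ii) is the forecaster of Section 3.4. The lower bounds are proved in the Appendix.

For an arbitrary language, the dimension determines how much the supports can fluctuate. Let $N_\varepsilon^\infty$ count jumps as $N_\varepsilon$ does, but in the norm $\|f\|_\infty=\sup_T|f(T)|$.

**Theorem 5.** *Let a language have dimension $L$, with $2\le L\le\infty$, and let $0<\varepsilon\le c$. The supremum of $\mathbb EN_\varepsilon^\infty$ over all stationary streams lies between $cL/\varepsilon^2$ and $CL/\varepsilon^2$. In particular, it is finite exactly when $L$ is finite.*

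The upper bound is Theorem 2 with a single part and $\theta=1$, since then $H(p,p')\ge\|p-p'\|_\infty/3$. The lower bound is in the Appendix.

### 3.6. Discussion

A transaction of length $d$ contains at most $2^d$ patterns, so itemsets and sequential patterns both have VC dimension at most $d+1$. For independent data, the same sample size $O(d\theta\ln(2/\theta)/\varepsilon^2)$ therefore suffices for both at constant risk [9]. For itemsets, this is also our bound on the number of revisions under arbitrary dependence.

For sequential patterns at a fixed support, Theorem 4 shows that an extra factor of order $\ln d$ is necessary. The experiments in [1] led its authors to suspect that sequences are harder than itemsets. This is one precise sense in which they are.

The VC dimension cannot replace $L$. Take the stream $1,2,\dots,N$ and the patterns "$x\le a$", which have VC dimension 1. From a start $t\le N/2$, the pattern "$x\le t+w$" has support 1 at length $w$, and support $w/w'$ at lengths $w\le w'\le N/2$. For fixed $\varepsilon<\theta\le1/2$, this forces $\Omega(\ln N)$ revisions.

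Some lower limit on $d$ is needed in Theorem 4(i). Bishop's upcrossing inequality [10], together with the maximal ergodic inequality, charges each pattern $O(1/\varepsilon)$ times its true support. Summing over patterns gives $O(2^d/\varepsilon)$ revisions, which is smaller than $B$ when $d$ and $\theta$ are fixed and $\varepsilon\to0$.

Finally, our results count revisions and observations. They do not bound the time or memory needed to detect that a revision is due, or to list a family.

## 4. Related works

**Sampling and drift.** The margins of [1] come from a union bound. Riondato and Upfal [11] and Riondato and Vandin [12] use the VC dimension instead, still for independent samples. Patnaik et al. [13] handle changing streams under a bound on the change between batches. Mazzetto and Upfal [14] adapt the window to an unknown drift of independent observations, with an error that depends on that drift. Our bounds involve no measure of the size of the drift.

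**Ergodic averages.** Adams and Nobel [15] proved uniform convergence for countable VC classes under every stationary ergodic process, necessarily without a rate. Bounds on fluctuations are classical for a single function [8,10]. Vector-valued versions rely on uniform convexity or martingale cotype [16,17], which the supremum norm lacks. Passing to the Euclidean norm of support vectors costs a factor $2^d$.

Theorem 1 plays the role of martingale cotype 2 on the convex set of support vectors. Theorem 5 identifies the classes for which the convergence in [15] has a distribution-free bound on its expected number of jumps, and gives the order of that bound. We know of no earlier such bound for frequent patterns that is polynomial in $d$ and independent of the number of items.

**Selective prediction.** Drucker [3] forecast the density of one arbitrary bit sequence with $\ln N=O(1/(\varepsilon^2\delta))$, using a window of random dyadic size. We use the same device. Feige et al. [18] proved a related local repetition lemma. Qiao and Valiant [4] found the optimal order of the squared error for one sequence, and obtained uniform error $O(\sqrt{m/\ln N})$ for $m$ functions. They later showed that finite VC dimension does not suffice for selective learning [19]. Their uniform bound depends on the number of functions and does not improve at small supports. Theorem 4(ii) determines the exponent in all four parameters $d,\theta,\varepsilon,\delta$, and its lower bound applies even though only one threshold has to be decided.

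**Online learning.** Alon et al. [7] proved that the sequential Rademacher complexity of a class of Littlestone dimension $L$ is $O(\sqrt{Ln})$. Theorem 1 builds on their chaining method, and its case $\theta=1$ is closely related to their result. Using only that case would give $L/\varepsilon^2$, where we obtain $L\theta\ln(2/\theta)/\varepsilon^2$. The difference is largest at small supports, which are the usual ones in pattern mining.

## 5. Conclusion

On a stationary stream, the frequent patterns may take arbitrarily long to settle, but their expected number of revisions is bounded in terms of $d$, $\theta$ and $\varepsilon$ alone. In the range of Theorem 4, and for $\varepsilon\le\theta/\ln(2/\theta)$, its worst-case order is the quantity $B$ of (13). In the range of Theorem 4, the same quantity governs forecasts on arbitrary streams: a moving window of random size attains the optimal exponent up to a constant, and the exponential stream length is unavoidable.

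Two questions remain open. For larger $\varepsilon$, our bounds on revisions differ by a factor of at most $O(\ln(2/\theta))$, and we do not know whether the second term of (6) is needed. It would also be useful to turn the small number of revisions into a bound on the total running time of an incremental miner.

## Appendix A

We first construct streams that are unpredictable on every window. The resampling along a tree adapts the construction of Qiao and Valiant [4]. The nested convex sets are a variant of the dentability derivation from Banach space theory [20].

**Lemma 3.** *Let $c_0=1/13000$ and $0<\gamma,\delta\le c_0$. Suppose a language has a mistake tree of depth $\Lambda\ge2$. Then there is a random stream of length $2^h$, with $h\ge\max(2,\,c\Lambda/(\gamma^2\delta))$, such that for every window $(t,t+w]$ and every vector $z$,*

$$\Pr\left(\|\rho_{(t,t+w]}-z\|_\infty>\gamma\mid x_1,\dots,x_t\right)>\delta.$$

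**Proof.** Keep only the patterns of the tree and one transaction for each branch. Identify a transaction with its vector of occurrences. Put $\eta=128\gamma$. Let $K_0$ be the convex hull of the transactions, and define

$$K_{i+1}=\operatorname{conv}\{(u+v)/2:\ u,v\in K_i,\ \|u-v\|_\infty\ge4\eta\}\subseteq K_i.$$

*Step 1: $K_n\ne\emptyset$ for $n=\lfloor\Lambda/2\rfloor n_0$, where $n_0=\lfloor1/(256\eta^2)\rfloor\ge40$.* We show by induction that, for each node at height $2i$, the set $K_{in_0}$ meets the convex hull of the transactions below that node. This is clear for $i=0$.

Take a node at height $2i+2$ with pattern $T$, and let $T'$ be the pattern at its "does not occur" child. Three of its grandchildren supply points of $K_{in_0}$ whose $(T,T')$-coordinates are $(0,0)$, $(0,1)$ and $(1,y)$, for some $y\in[0,1]$. Their convex hull projects bijectively onto a planar triangle of area $1/2$ and perimeter less than 4. This triangle contains a disc of radius $1/4$.

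A point at distance $r$ from the centre is the midpoint of a segment of Euclidean length $8\eta$ whose ends are at distance $\sqrt{r^2+16\eta^2}$ from the centre. The ends differ by at least $4\eta$ in one coordinate. By induction on $k\le n_0$, the concentric disc of squared radius $1/16-16\eta^2k$ lifts into $K_{in_0+k}$. In particular, the centre lifts into $K_{(i+1)n_0}$.

*Step 2: every $v\in K_{i+1}$ is the mean of a finitely supported random point $U\in K_i$ with $\|U-v\|_\infty=\eta$.* Write $v$ as a mixture of midpoints. Replace each midpoint that is within $\eta$ of $v$ by its two ends. All points of the mixture are now at distance at least $\eta$ from $v$. Move each point straight towards $v$ until its distance is $\eta$, multiply its weight by its former distance, and normalize. The mean is still $v$, and the points stay in $K_i$ by convexity. Call such a $U$ a *fresh draw for $v$*.

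*Step 3: the stream.* Let $R=\lfloor c_0/\delta\rfloor$ and $h=nR-1$. Each node of a complete binary tree of depth $h$ receives a state $(v,U,r)$, with $1\le r\le R$, and the label

$$v+\frac{R+r}{2R}(U-v).$$

The root has $v\in K_n$, a fresh draw $U$, and $r=1$. The two children of a node are generated independently, as follows.

- If $r<R$, a child receives $(v,U,r+1)$, except that with probability $1/(R+r+1)$ the point $U$ is replaced by a fresh draw for $v$.
- If $r=R$, a child receives $(U,U',1)$, where $U'$ is a fresh draw for $U$.

Thus the index of $K_i$ drops by one every $R$ levels. Along a branch, the labels form a martingale with steps of norm at most $2\eta$. Given its parent, every node makes a fresh draw with probability at least $1/(2R)$.

Each leaf emits one transaction, independently given the labels. With probability $1/2$ it uses a distribution whose mean is its label. Otherwise it chooses uniformly between two fixed transactions that differ on a pattern $T_0$.

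*Step 4: unpredictability.* The window contains a dyadic block $J$ of length $b>w/4$. Condition on all states and transactions outside the subtree of $J$, which include $x_1,\dots,x_t$. It suffices to show that, for every $z$, we have $\|\rho_J-z\|_\infty>4\gamma=\eta/32$ with probability more than $\delta$.

Suppose first that $b\ge\eta^{-2}$. Let $m$ be the mean of $\rho_J$ given the state of $J$. The label increments below $J$ are orthogonal, so each coordinate of $\rho_J$ has conditional variance at most

$$\tfrac14\sum_{k\ge1}2^{-k}(2\eta)^2+\frac1{4b}\le2\eta^2.$$

Given that $J$ makes a fresh draw, $m$ lies at a fixed distance $s\ge\eta/4$ from its expectation. Let $p$ be the probability that $\|m-z\|_\infty\le s/4$. If $p>0$, a possible value $m_0$ in this ball satisfies

$$s\le\mathbb E\|m_0-m\|_\infty\le ps/2+2s(1-p),$$

so $p\le2/3$. Hence, with probability at least $1/3$, some coordinate of $m$ is more than $\eta/16$ from $z$. By Cantelli's inequality, that coordinate of $\rho_J$ is then more than $\eta/32$ from $z$ with probability at least $1/2049$. The total probability is at least $1/(12294R)>\delta$.

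Suppose now that $b<\eta^{-2}$. Given the labels, the count $\xi$ of $T_0$ in $J$ is a sum of $b$ independent Bernoulli variables with means in $[1/4,3/4]$. For every real $y$,

$$\mathbb E(\xi-y)^2\ge3b/16,\qquad\mathbb E(\xi-y)^4\le72\left(\mathbb E(\xi-y)^2\right)^2.$$

The Paley–Zygmund inequality gives $|\xi-y|>\sqrt b/4$ with probability at least $1/162>\delta$. The error in support then exceeds $1/(4\sqrt b)>\eta/4$. □

**Proof of the lower bound in Theorem 5.** Apply Lemma 3 with any finite $2\le\Lambda\le L$, with $\gamma=2\varepsilon$ and with $\delta=c_0$. Repeat the stream periodically and shift it by an independent uniform offset $t\in[0,2^h)$. With probability at least $1/2$ we have $t\le2^{h-1}$. In that case, for each $0\le j\le h-2$,

$$\Pr\left(\|\rho_{(t,t+2^{j+1}]}-\rho_{(t,t+2^j]}\|_\infty>\gamma/2\right)>c_0.\tag{14}$$

This is Lemma 3 for the second half of the longer window, with $z$ equal to the support vector of its first half. Hence $\mathbb EN_\varepsilon^\infty\ge c_0(h-1)/2$. □

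**Proof of the lower bounds in Theorem 4.** We build a language of large dimension whose transactions are small databases. We then show that a correct family at the single threshold $\theta$ reveals all supports in that language.

*Step 1: tables.* Let $q\ge2$ be the power of two with $1/(8\theta)<q\le1/(4\theta)$, and let $d'=\lfloor d/2\rfloor$. A *table* is a list of $q$ transactions, called its rows. We construct a set of tables and a set of patterns, called *queries*, with three properties.

- Each query occurs in at most one row of each table.
- There is an additional table $Z_0$ in which each query occurs in exactly one row.
- The tables and queries, with the relation "occurs in some row", have a mistake tree of depth $\Lambda\ge cB\varepsilon^2/\theta^2$.

For itemsets we use an encoding similar to that of Price [21]. Index the rows by $\{0,1\}^s$, where $s=\log_2q$. Row $r$ contains the tag item $\tau_i$ exactly when $r_i=1$. In addition, $d'q$ ordinary items are distributed among the rows, $d'$ to a row. The queries are the pairs $\{a,\tau_i\}$ with $a$ ordinary. In $Z_0$, every row has all the tags.

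For $i=1,\dots,s$, pair up the ordinary items whose rows agree in their first $i-1$ bits. Query bit $i$ for one item of each pair, and give its partner the opposite bit. Every sequence of answers leads to a valid table. So $\Lambda=sd'q/2\ge c(d/\theta)\ln(2/\theta)$.

The same construction works for strings, with the tags written last. For strings there is also a second construction. Let $k$ be the largest power of two with $2k\le d'$. Each row has $k$ private markers in a fixed order and $k$ private letters. Each letter is placed in one of the $k$ gaps that precede a marker. A query is a letter followed by a marker of the same row, and $Z_0$ puts all letters first. Binary search for the gap of each letter gives $\Lambda=qk\log_2k$. The better of the two constructions has $\Lambda\ge c(d/\theta)\ln(2d/\theta)$.

*Step 2: from tables to transactions.* Let $P=2^p$ be the least power of two with $P\ge\theta/\varepsilon$. Replace each table $Z$ of a table stream by a *run* of $2qP$ transactions, made of $P$ copies of the rows of $Z$ and $Z_0$.

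Append new items $\zeta_0,\dots,\zeta_{p-1}$, in this order, to these transactions, but omit $\zeta_i$ from $2^i$ of the copies. Choose these sets of copies to be disjoint. For each $u\in\{1,\dots,P\}$, some subset of the new items is then jointly present in exactly $u$ copies. Let $T_u$ be the query $T$ extended by this subset.

Consider a window of length at least $W=4qP/\varepsilon$, and note that $W\le2/\varepsilon^2$. Let $f$ be the support of $T$ among the tables whose runs lie wholly in the window. Put $g=(1+f)/(2q)\in[2\theta,8\theta]$. The partial runs have total length less than $4qP$, so the support of $T_u$ in the window is within $\varepsilon$ of $gu/P$.

Let $F$ be $(\theta,\varepsilon)$-correct for the window. We may assume $\varepsilon\le\theta/4$, so $T_P\in F$. The least $u$ with $T_u\in F$ satisfies

$$\theta-2\varepsilon\le gu/P\le\theta+2\varepsilon+g/P\le\theta+10\varepsilon.$$

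Thus $u/P\ge1/16$ and $|g-\theta P/u|\le160\varepsilon$. It follows that $F$ alone determines $f$, for every query, to within

$$\gamma_0=80\varepsilon/\theta.\tag{15}$$

*Step 3: revisions.* Take the table stream of Lemma 3 with $\gamma=4\gamma_0$ and $\delta=c_0$, so that $h\ge cB$. Expand it into runs, repeat it periodically, and shift it uniformly. With probability at least $1/2$, the first whole run belongs to table $t+1$ for some $t\le2^{h-1}$.

For $\log_2(2/\varepsilon)\le j\le h-2$, consider the two growing windows that end after $2^j$ and after $2^{j+1}$ whole runs. Both have length at least $W$. If one family is correct for both, then (15) puts their table support vectors within $2\gamma_0$ of each other. By (14), they are further apart with probability more than $c_0$.

The expected number of changes is therefore at least $\frac{c_0}2(h-\log_2(2/\varepsilon)-2)$. This is at least $cB$, because $h\ge cB\ge cd$ and $d\ge C\ln(1/\varepsilon)$ with $C$ large.

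*Step 4: forecasts.* Take the table stream of Lemma 3 with $\gamma=\gamma_0$ and the given $\delta$, so that $h\ge cB/\delta$. Expand it into runs. For each dyadic block of the expanded stream of length at most $W$, choose one of two private items by a fair coin, and append it to all transactions of the block.

A window shorter than $W$ contains such a block covering more than a quarter of it. The chosen item has support above $1/4\ge\theta+\varepsilon$, and the other has support 0. So a family named in advance is incorrect with probability at least $1/2$.

For a window of length at least $W$, the past depends only on independent coins and on tables that precede the first whole run of the window. By (15) and Lemma 3, a family named in advance is incorrect with conditional probability more than $\delta$.

Thus, for $N\le2^h$, every forecaster fails with probability more than $\delta$ on the first $N$ transactions of this random stream, and hence on some fixed stream.

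In Steps 3 and 4, every transaction has length at most

$$d'+s+p+\log_2W+1\le d/2+O(\ln(1/\varepsilon)).$$

This is at most $d$ under the hypothesis on $d$. □
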